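# Typical Numbers of Linear Regions in Deep Leaky ReLU Networks: Two Phase Transitions Invisible to the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaky ReLU network with two hidden layers of width $n$ and at least $n$ inputs has the same number of linear regions for almost all parameters. We ask how large this number is for a single random network with $L$ such layers, and determine its order as $L\to\infty$ for every $n\ge2$. For Gaussian parameters the mean has order $L^n$ and does not depend on the weight variance. The typical count does depend on it. There are two explicit thresholds for the variance: between them the count has order $L(\log L)^{n-1}$, and on either side it has order $L^2(\log L)^{n-2}$. Within a phase, the width therefore affects only the power of the logarithm. As a consequence, comparing two architectures by their expectations can give the opposite answer to comparing two sampled networks.

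## 1 Introduction

The number of linear regions is a standard measure of the complexity of a piecewise linear network. It has mostly been studied through its maximum over the parameters or its expectation at initialization (e.g. [MPCB14], [HR19], [Wan22], [GEU24]).

Recently, Wang [Wan26] found that for a leaky ReLU network with two hidden layers, whose input dimension is at least its first width, this number is almost surely constant. He also showed by an example that a third layer destroys this property, and he compared deeper networks through their expectations. This raises a question: once the count stops being constant, does a single deep network still have roughly the expected number of regions? The answer is usually no, and we determine how many it has.

**Theorem 1.1.** *Fix $M\ge n\ge2$ and $\alpha\in(0,1)$. Consider a fully connected leaky ReLU network with negative slope $\alpha$, input dimension $M$, output dimension $1$, and $L$ hidden layers of width $n$. Let its parameters be independent, with $N(0,\sigma^2)$ weights and $N(0,\sigma_b^2)$ biases, where $\sigma,\sigma_b>0$. Let $R_L$ be its number of linear regions.*

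*There are thresholds $0<\sigma_-<\sigma_+$, depending only on $n$ and $\alpha$, with the following property. For $\sigma\ne\sigma_\pm$, put*
$$
a_L=\begin{cases}L(\log L)^{n-1},&\sigma_-<\sigma<\sigma_+,\\ L^2(\log L)^{n-2},&\sigma<\sigma_-\ \text{ or }\ \sigma>\sigma_+.\end{cases}
$$
*Then there are constants $c,C>0$ such that, for all $L\ge2$ and $x>0$,*
$$
\mathbb P\big(c\,a_L\le R_L\le x\,a_L\big)\ge1-\frac Cx-\frac C{L^2}.
$$

This is the Gaussian case of Theorem 3.5, and the thresholds are computed in Example 3.6. In contrast, an elementary symmetrization (Lemma A.2) gives
$$
\mathbb ER_L=\sum_{i=0}^n\binom{nL}{i}\asymp L^n
$$
for every $\sigma$. So $R_L/\mathbb ER_L\to0$ in probability when $n\ge3$, and also when $n=2$ and $\sigma_-<\sigma<\sigma_+$.

The reason is geometric. Any $n$ neurons have on average exactly one common zero, just as $n$ hyperplanes do. When they lie in distant layers, however, they usually have none, and the average comes from exponentially rare networks in which they have exponentially many. The only exception is a single neuron far from all the others. It occurs when the layers contract all directions or expand all directions.

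Our contributions are the following:

- A locality theorem for common zeros of neurons (Theorem 3.3).
- Matching upper and lower bounds, including logarithmic factors, for the typical number of regions under a class of rotation-invariant laws (Theorem 3.5).
- Two architectures with the same number of neurons and the same parameter distribution, of which one wins in expectation and the other with probability tending to one (Example 3.7).

### 1.1 Comparison with related works

The closest work is [Wan26], which extends [Wan22]. For our architectures, its Theorem 3.7 gives the exact count at depth two and, beyond that, an upper bound on the mean that is exponential in $L$. Hanin and Rolnick [HR19] bound the expected density of ReLU regions polynomially in the number of neurons, and argue heuristically that the average total should resemble that of a hyperplane arrangement. The paper [GEU24] bounds expected densities along paths, and [ÖH26a] computes expected kink counts at fixed depth and large width. These results concern first moments, which cannot detect Theorem 1.1. Large deviations of region counts are studied in [ÖH26b] for a one-dimensional model of random tent maps. We know of no earlier determination of the typical count in our setting.

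The lower threshold $\sigma_-$ is the Lyapunov initialization of [KSK26], where it governs the size of the activations at one input.

Several ideas are borrowed:

- Sign symmetrization goes back to [Wen62] and [Cov65], and appears for networks in [HN20] and [Wan26, Lemma A.1]. We use the resulting formula for the mean only as a tool.
- Comparing a model with its size-biased, or planted, version follows [LPP95] and [ACO08].
- The formula for isotropic Lyapunov exponents is in the style of [New86].
- The recurrence dichotomy for random affine subspaces is due to Benoist and Bruère [BB19]. We prove the forms of it that we need.
- Manipulating single coordinates with narrow leaky ReLU layers is familiar from approximation theory [DLJC22].

### 1.2 Limitations

At $\sigma=\sigma_\pm$ we show only that the count lies between the two orders in Theorem 1.1. The width and slope are fixed, and we do not estimate the constants, so we make no claim about the depth at which the asymptotics become visible. The proofs use invertibility and rotation invariance. They therefore cover neither ordinary ReLU nor uniformly distributed weights.

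## 2 Preliminaries and notations

### 2.1 The basics

Let $\phi(u)=\max(u,\alpha u)$, applied coordinatewise. The preactivations satisfy
$$z_{t+1}=A_{t+1}(\phi(z_t)),\qquad A_t(y)=W_ty+b_t.$$
Since $M\ge n$, the first affine map is generically onto. We may therefore take $x=z_1\in\mathbb R^n$ as the input and $\mathbf A=(A_2,\dots,A_L)$ as the parameters. When the $W_t$ are invertible, each map $x\mapsto z_t$ is a homeomorphism.

We write $z_v$ for the preactivation of the neuron $v$. A *pattern* is a vector $s\in\{\pm1\}^{nL}$, and its *region* is $\{x:s_vz_v(x)>0\text{ for all }v\}$. For generic parameters, the linear regions are exactly the closures of the nonempty regions [Wan26, Theorem 3.3 and Remark 3.4]. So $R_L$ counts the nonempty regions. We write $R_L^0$ for their number after all biases are set to zero.

### 2.2 Frozen networks, sign flips and vertices

Given $s$, let $D_t$ be the diagonal matrix whose entries are $1$ or $\alpha$ according to whether the signs of $s$ in layer $t$ are positive or negative. The *frozen* preactivations are the affine functions given by
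$$z_1^s=x,\qquad z_{t+1}^s=B_t(z_t^s),\qquad B_t=A_{t+1}\circ D_t.$$
By induction on the layers, $\{x:s_vz_v(x)\ge0\ \forall v\}$ equals the polyhedron $P_s=\{x:s_vz_v^s(x)\ge0\ \forall v\}$, and $z_v=z_v^s$ on it. In particular, regions are convex. Since $P_s$ lies in an orthant, each of its nonempty faces has an extreme point.

For $\varepsilon\in\{\pm1\}^{nL}$, let $\varepsilon_t$ be the diagonal matrix of the signs in layer $t$. The *flipped* parameters are $A_t^\varepsilon=\varepsilon_t\circ A_t\circ\varepsilon_{t-1}$. Since diagonal matrices commute,
$$
z_v^s(\varepsilon_1x;\mathbf A^\varepsilon)=\varepsilon_v\,z_v^s(x;\mathbf A).\tag{1}
$$

For a set $S$ of $n$ neurons, an *$S$-vertex* is a common zero of the $z_v$ with $v\in S$. Let $V_S$ be the number of $S$-vertices. If the neurons of $S$ lie in layers $t_1\le\dots\le t_n$, its *gaps* are
$$\Delta_j(S)=t_{n-j+1}-t_{n-j},\qquad1\le j\le n-1.$$
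Thus $j$ of the neurons come after the $j$-th gap.

### 2.3 Flats and the reversed network

We extend affine maps and $\phi$ to $\mathbb R^{n+1}$ by
$$A(z,h)=(Wz+hb,h),\qquad\phi(z,h)=(\phi(z),h).$$
A *$j$-flat* is a $j$-dimensional affine subspace $U\subset\mathbb R^n$, and $r(U)$ is its distance from the origin. We identify $U$ with the span of $U\times\{1\}$. The remaining $(j+1)$-dimensional subspaces of $\mathbb R^{n+1}$ lie in $\{h=0\}$ and are said to be *at infinity*. The distance $d$ between two $(j+1)$-dimensional subspaces is the angle between the corresponding lines in $\wedge^{j+1}\mathbb R^{n+1}$.

Finally, $\phi(-\phi(z))=-\alpha z$. Hence the vectors $\tilde z_t=-\phi(z_{L+1-t})$ are the preactivations of another leaky ReLU network, the *reversed network*. Its affine maps are $\tilde A(y)=\alpha^{-1}W^{-1}y+W^{-1}b$, taken in the opposite order. Reversal preserves $R_L$ and $V_S$, and exchanges $\Delta_j$ with $\Delta_{n-j}$. It replaces $s$ by $-s$ and $D_t$ by $\alpha D_t^{-1}$.

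## 3 Theoretical results

**Notation-Condition 3.1.** *Let $M\ge n\ge2$ and $\alpha\in(0,1)$. The layers are independent, and the parameters of the first and output layers have densities. The maps $A_2,A_3,\dots$ are copies of a random affine map $A=(W,b)$ such that:*

1. *the law of $A$ is equivalent to Lebesgue measure;*
2. *$O\circ A\circ O'$ has the law of $A$ for all orthogonal matrices $O,O'$;*
3. *$\|W\|+\|W^{-1}\|+|b|$ has a finite moment of some positive order.*

The reversed maps $\tilde A$ satisfy the same three conditions. Unless stated otherwise, the constants $c,C>0$ depend only on $n$, $\alpha$ and the law of $A$, and may change from line to line.

**Notation-Condition 3.2.** *Assume Notation-Condition 3.1. Let $D$ be a diagonal matrix, independent of $W$, with independent entries uniform on $\{1,\alpha\}$. Define*
$$\chi_i=\operatorname{dist}\big(DWe_i,\operatorname{span}(DWe_1,\dots,DWe_{i-1})\big),\qquad\lambda_i=\mathbb E\log\chi_i.$$
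*Call $j\in\{1,\dots,n-1\}$* exceptional *if either $j=1$ and $\lambda_1\le0$, or $j=n-1$ and $\lambda_n\ge0$.*

The columns of $DW$ are exchangeable, and enlarging the span almost surely decreases the distance strictly. So $\lambda_1>\dots>\lambda_n$, and at most one index is exceptional.

### 3.1 Locality of vertices

Lemma A.2 shows that $\mathbb EV_S=1$ for every $S$. Nevertheless, the following holds.

**Theorem 3.3.** *Assume Notation-Condition 3.2. If $j$ is not exceptional, then for every $L$ and every set $S$ of $n$ neurons,*
$$\mathbb P(V_S\ge1)\le Ce^{-c\Delta_j(S)}.$$

**Remark 3.4.** Suppose that $\lambda_n<0<\lambda_1$. Then the zero sets of two neurons $k$ layers apart meet with probability at most $Ce^{-ck}$. To see this, keep only the layers from the first neuron to the second. A common zero lies in a face of some $P_s$ on which both neurons vanish. An extreme point of that face is an $S$-vertex for some $S$ containing both. There are $O(k^{n-2})$ such sets, and each has a gap of at least $k/n$.

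The proof of Theorem 3.3 is in the appendix, and its outline is as follows. Weighting the law of $\mathbf A$ by $V_S$ gives a *planted* law. To sample from it, one solves a randomly frozen network and then flips signs so that the solution becomes a vertex. It suffices to distinguish the planted law from the original one with exponentially small error.

Inside a long gap, a short window of layers is reweighted approximately by the average number of intersections between the image of one random flat and a second random flat. We construct a window that always creates at least as many intersections as a linear map, and sometimes creates more. Windows of this kind are then too frequent under the planted law, and counting them gives the test.

### 3.2 The typical number of linear regions

**Theorem 3.5.** *Assume Notation-Condition 3.2. Put $a_L'=L(\log L)^{n-1}$ and $a_L''=L^2(\log L)^{n-2}$. For all $L\ge2$ and $x>0$:*

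1. (a) *We always have $\mathbb P(R_L>xa_L'')\le C/x+C/L^2$.*

   (b) *If $\lambda_n<0<\lambda_1$, then $\mathbb P(R_L>xa_L')\le C/x+C/L^2$.*

2. (a) *We always have $\mathbb P(R_L<ca_L')\le C/L^2$.*

   (b) *If $\lambda_1<0$ or $\lambda_n>0$, then $\mathbb P(R_L<ca_L'')\le C/L^2$.*

Part 1 follows by counting the sets $S$ that Theorem 3.3 does not rule out. Part (2a) is a law of large numbers for blocks of about $\log L$ layers. For Part (2b), we find about $L(\log L)^{n-2}$ unbounded regions in the first half of the network, and show that the second half cuts each into at least $cL$ pieces.

**Example 3.6.** Take the Gaussian parameters of Theorem 1.1, and let $\xi\sim N(0,I_n)$ be independent of $D$. Each row of $W^{-1}$ has uniform direction and has norm distributed as $1/(\sigma|\xi_1|)$. Hence Notation-Condition 3.1 holds.

Now $\chi_1$ is distributed as $\sigma|D\xi|$, and $1/\chi_n$ is the norm of the last row of $W^{-1}D^{-1}$. So $\lambda_1=\log(\sigma/\sigma_-)$ and $\lambda_n=\log(\sigma/\sigma_+)$, where
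$$
\log\sigma_-=-\mathbb E\log|D\xi|,\qquad\log\sigma_+=\mathbb E\log\frac{|D^{-1}\xi|}{|\xi|}-\mathbb E\log|\xi_1|.
$$
Theorem 1.1 follows. The variance $\sigma^2=2/((1+\alpha^2)n)$ of [HZRS15] gives $\mathbb E\chi_1^2=1$. By Jensen's inequality, it lies in the phase $\sigma<\sigma_-$.

**Example 3.7.** Fix widths $2\le n<n'\le M$. Since $\sigma_-$ decreases strictly with the width, we can choose
$$\sigma_-(n')<\sigma<\min\big(\sigma_-(n),\sigma_+(n')\big).$$
Give both networks this $\sigma$ and the same number $N$ of hidden neurons, and let $N\to\infty$ through multiples of $nn'$. The wider network has the larger mean, by a factor of order $N^{n'-n}$. Yet its typical count has order $N(\log N)^{n'-1}$, against $N^2(\log N)^{n-2}$ for the narrower one. So the narrower network has more regions with probability tending to one.

## A Appendix

We assume Notation-Condition 3.2 throughout.

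### A.1 Sign flips and the planted law

**Lemma A.1.** *Almost surely, for every $s$, any $n$ of the functions $z_v^s$ have linearly independent gradients, and no $n+1$ of them have a common zero.*

*Proof.* Given $n$ neurons, label the neurons of each layer by $1,\dots,n$ so that the given ones receive distinct labels. Let the $W_t$ be the permutation matrices that preserve labels. The $n$ gradients are then positive multiples of distinct coordinate vectors. So their determinant is a nonzero polynomial in the weights.

Among $n+1$ neurons, take one in the last layer that occurs. This is not the first layer. The bias of this neuron has a conditional density given all other parameters, and it does not affect the unique common zero of the other $n$. □

Consequently, exactly $n$ neurons vanish at each vertex, and each vertex lies in exactly $2^n$ of the polyhedra $P_s$. Every nonempty $P_s$ contains a vertex, so
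$$
R_L\le2^n\sum_SV_S.\tag{2}
$$

**Lemma A.2.**

1. *We have $\mathbb ER_L=\sum_{i=0}^n\binom{nL}i$ and $\mathbb ER_L^0=2\sum_{i=0}^{n-1}\binom{nL-1}i$.*
2. *Fix $S$. Let $s$ be uniform and independent of $\mathbf A$, and let $x^s$ be the common zero of the $z_v^s$ with $v\in S$. Put $\varepsilon_v=s_v\operatorname{sign}z_v^s(x^s)$ for $v\notin S$, and $\varepsilon_v=1$ for $v\in S$. Then for every measurable $\Psi\ge0$,*
$$
\mathbb E\sum_{x\text{ an }S\text{-vertex}}\Psi(\mathbf A,x)=\mathbb E\,\Psi(\mathbf A^\varepsilon,\varepsilon_1x^s).\tag{3}
$$
*In particular, $\mathbb EV_S=1$.*

*Proof.* Every fixed flip preserves the law of $\mathbf A$.

*Part 1:* Fix $s$. By (1), the number of flips that make the region of $s$ nonempty equals the number of chambers of the arrangement $\{z_v^s=0\}$. By Lemma A.1, this is the number for a generic arrangement, which is the stated sum. The same holds for the central arrangement obtained without biases. Divide by $2^{nL}$ and sum over $s$.

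*Part 2:* The left side of (3) equals
$$2^{-n}\sum_s\mathbb E\big[\mathbf 1\{s_vz_v^s(x^s)>0\ \forall v\notin S\}\,\Psi(\mathbf A,x^s)\big].$$
Average each term over the $2^{nL-n}$ flips that equal $1$ on $S$. By (1), the indicator equals one for exactly one of them, namely $\varepsilon$. □

### A.2 Random flats

In this subsection $s$ is uniform and independent of $\mathbf A$, so the maps $B_t$ are i.i.d. Let $\Pi_K=B_K\cdots B_1$, and let $G_K$ be its linear part. Write $J(G,\tau)$ for the volume expansion of $G$ on a subspace $\tau$, and $\mathrm{sv}_i$ for the $i$-th largest singular value. We use three facts.

**(F1)** We have $D_{K+1}G_KD_1^{-1}=(D_{K+1}W_{K+1})\cdots(D_2W_2)$. By rotation invariance, the expansions of the successive factors on the moving image of any fixed flag are i.i.d. So for $\dim\tau=i$, the quantity $\log J(G_K,\tau)$ is within a constant of a random walk with steps distributed as $\log(\chi_1\cdots\chi_i)$. For $\tau\subset\tau'$ of dimensions $i$ and $i+1$, the same holds for $\log(J(G_K,\tau')/J(G_K,\tau))$, with steps distributed as $\log\chi_{i+1}$. These steps have small exponential moments, because $\alpha/\|W^{-1}\|\le\chi_i\le\|W\|$.

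**(F2)** The norm $\|\wedge^iG_K\|$ is comparable to the largest expansion on a coordinate $i$-space. Hence $K^{-1}\log\mathrm{sv}_i(G_K)\to\lambda_i$ almost surely. Taking inverses shows that the reversed network has exponents $\tilde\lambda_i=-\lambda_{n+1-i}$.

**(F3)** The singular values of $\Pi_K$, acting on $\mathbb R^{n+1}$, have exponential growth rates $\lambda_1,\dots,\lambda_n,0$, rearranged in decreasing order. Indeed, for i.i.d. invertible block triangular matrices with finite logarithmic moments, the top Lyapunov exponent is the larger of the top exponents of the two diagonal blocks [FK83, Lemma 3.6]. Apply this to $\wedge^i\Pi_K$, whose diagonal blocks are $\wedge^iG_K$ and $\wedge^{i-1}G_K$.

Given $S$, define the flats
$$
\begin{aligned}
U_t&=\{z_t^s(x):z_v^s(x)=0\text{ for all }v\in S\text{ in layers}<t\},\\
U_t'&=\{D_tz_t^s(x):z_v^s(x)=0\text{ for all }v\in S\text{ in layers}>t\}.
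\end{aligned}
$$
The flats $-U_t'$ play the role of the flats $U_t$ for the reversed network.

**Lemma A.3.** *Suppose that $0\le j<n$ and $\lambda_{j+1}<0$. For every sufficiently small $\theta>0$ there are $\beta<1$ and $C$ such that every $j$-flat $U$ satisfies*
$$
\mathbb E\,r(\Pi_KU)^\theta\le C\beta^Kr(U)^\theta+C.\tag{4}
$$
*Moreover, $\mathbb E\,r(U_t)^\theta\le C$ whenever $\dim U_t=j$, uniformly in $S$ and $t$.*

*Proof.* Write $U=ru+\tau$, where $u\perp\tau$ is a unit vector. Then
$$r(DAU)\le r\operatorname{dist}(DWu,DW\tau)+|b|.$$
The distance here is distributed as $\chi_{j+1}$, and $\mathbb E\chi_{j+1}^\theta<1$ for small $\theta$. Iterating proves (4), since a factor $D^{\pm1}$ changes $r$ by at most a constant factor. The same argument applies in every dimension from $j$ to $n-1$, while in dimension $n$ we have $r=0$.

The flat $U_t$ is obtained from $\mathbb R^n$ by applying the maps $B_i$ and making at most $n$ cuts by coordinate subspaces. So it suffices to show that a cut multiplies $\mathbb Er^\theta$ by at most a constant.

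Just before a cut, the flat $ru+\tau$ has a rotation-invariant law. Let $P$ be the projection onto the $k$ coordinates that are set to zero, and let $\tau_0$ be a uniform $k$-dimensional subspace of $\tau$. The cut flat contains the point $r(u-(P|_{\tau_0})^{-1}Pu)$, whose norm is at most $2r/J(P,\tau_0)$. The denominator is independent of $r$. It is distributed as the absolute value of a $k\times k$ minor of a Haar orthogonal matrix, so it has finite negative moments of small order. □

**Lemma A.4.** *If $1\le j<n$ and $\lambda_{j+1}\ge0$, then for every $\rho$ we have $\mathbb P(r(\Pi_KU)\le\rho)\to0$ as $K\to\infty$, uniformly over all $j$-flats $U$.*

*Proof.* Take an independent uniform flag $\tau\subset\tau'$ of dimensions $j$ and $j+1$. Then
$$
\mathrm{sv}_{j+1}(G_k)\ge\frac{J(G_k,\tau')}{J(G_k,\tau)}\cdot\frac{J(G_k,\tau)}{\|\wedge^jG_k\|}.
$$
The second factor is at least the cosine of the angle in $\wedge^j\mathbb R^n$ between $\tau$ and the top right singular $j$-space. This cosine is almost surely positive, and its law does not depend on $k$. By (F1) and the central limit theorem,
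$$\liminf_k\mathbb P(\mathrm{sv}_{j+1}(G_k)>\rho')\ge\tfrac12\qquad\text{for every }\rho'.$$

Let $H_k$ be the linear part of the last $k$ factors of $\Pi_K$. As $k$ increases, $H_k$ acquires i.i.d. factors on the right, and we may continue this sequence indefinitely. Each $H_k$ has the law of $G_k$. So the event $\sup_k\mathrm{sv}_{j+1}(H_k)=\infty$ has probability at least $1/2$. It is a tail event, so it has probability one.

Let $k$ be the first index with $\mathrm{sv}_{j+1}(H_k)>\rho'$. With probability tending to one, $k<K$. In that case let $(W,b)$ be the parameters of $B_{K-k}$, which are independent of the last $k$ factors. Condition on everything except $b$.

The flat $\Pi_KU$ is then a fixed flat translated by $H_kb$. If $P$ is the orthogonal projection along this flat, then $H_k-PH_k$ has rank at most $j$. Hence $\|PH_k\|\ge\mathrm{sv}_{j+1}(H_k)>\rho'$. So the event $r(\Pi_KU)\le\rho$ confines $b$ to a slab of width at most $2\rho/\rho'$.

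The conditional law of $b$ given $W$ has a density. The largest conditional probability of such a slab therefore tends to zero as $\rho'\to\infty$, and by dominated convergence so does its expectation. Let $K\to\infty$ and then $\rho'\to\infty$. □

For $1\le j\le n-1$, we now define a law $\nu$ that is stationary for $U\mapsto B_tU$, in two cases.

- *Case I: $\lambda_{j+1}<0$.* By (4) and the Krylov–Bogolyubov theorem, there is a stationary law $\nu$ on $j$-flats. By stationarity and Notation-Condition 3.1, it is rotation invariant and equivalent to Lebesgue measure on the space of $j$-flats.
- *Case II: $\lambda_{j+1}\ge0$ and $j\le n-2$.* Let $\nu$ be the uniform law on $(j+1)$-dimensional subspaces at infinity. It is stationary by rotation invariance.

**Lemma A.5.** *Assume Case I or II, and let $\delta,\eta>0$. For every sufficiently large $K$ there are $c,C>0$ with the following property.*

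*Suppose that $\dim U_t=j$ and that $S$ has no neuron in layers $t,\dots,t+mK-1$. For $1\le i\le m$, let $X_i$ be the image under $B_{t+iK-1}\cdots B_{t+(i-1)K}$ of a fresh independent sample from $\nu$. Then, with probability at least $1-Ce^{-cm}$,*
$$d(U_{t+iK},X_i)\le\delta\quad\text{for all but at most }\eta m\text{ indices }i.$$

*Proof.* *Step 1: one block.* Let $X\sim\nu$ be independent of $\Pi_K$. We claim that
$$
\mathbb P\big(d(\Pi_KU,\Pi_KX)>\delta\big)\to0\qquad(K\to\infty).\tag{5}
$$
In Case I the convergence is uniform over $r(U)\le\rho$, for any fixed $\rho$. In Case II it is uniform over all $j$-flats.

We use an elementary bound. For a linear map $Q$ and a unit vector $w$, the sine of the angle between $Qw$ and the top left singular direction is at most $\mathrm{sv}_2(Q)/|Qw|$.

In Case I, take $Q=\wedge^{j+1}\Pi_K$, and let $w$ represent $U=ru+\tau$. By (F1),
$$|Qw|\ge\frac{J(G_K,\tau)}{\sqrt{1+r^2}}=e^{K(\lambda_1+\dots+\lambda_j)+o(K)}$$
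in probability, uniformly over $r\le\rho$. By (F3), the growth rate of $\mathrm{sv}_2(Q)$ is smaller by $\min(\lambda_j,0)-\lambda_{j+1}>0$. The same applies to $X$. Both images therefore approach the same singular direction, which proves (5).

In Case II, the same argument works in $\mathbb R^n$, with the gap $\lambda_{j+1}-\lambda_{j+2}$. Given $\kappa>0$, it provides $K_0$ such that $\Pi_{K_0}$ brings any two fixed subspaces at infinity within distance $\delta/2$ with probability at least $1-\kappa$.

A flat with $r\ge\rho$ is within $1/\rho$ of a subspace at infinity, and $\Pi_{K_0}$ has an almost surely finite Lipschitz constant for $d$. So for large $\rho$, it brings such a flat within $\delta$ of the image of any fixed subspace at infinity, with probability at least $1-2\kappa$. Applying Lemma A.4 to the first $K-K_0$ factors now proves (5).

*Step 2: many blocks.* Choose $\kappa$ with $\kappa^{\eta/2}=1/4$, and put $r_i=r(U_{t+iK})$.

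In Case I, use (4) to choose $\rho\ge1$ such that, for all large $K$ and all $i<i'$, the conditional expectation of $r_{i'}^\theta$ given the past at time $t+iK$ is at most $\kappa r_i^\theta$ on the event $r_i>\rho$. By successive conditioning and Lemma A.3, every nonempty set $I$ of indices satisfies
$$\mathbb P(r_{i-1}>\rho\ \ \forall i\in I)\le C\kappa^{|I|-1}.$$
In Case II put $\rho=\infty$, so that this bound is trivial.

For large $K$, (5) and successive conditioning also give
$$\mathbb P\big(r_{i-1}\le\rho\text{ and }d(U_{t+iK},X_i)>\delta\ \ \forall i\in I\big)\le\kappa^{|I|}.$$
If more than $\eta m$ indices fail, then one of these two events holds for some $I$ with $|I|\ge\eta m/2$. Summing over the at most $2^m$ sets $I$ gives a bound of order $2^m4^{-m}$. □

### A.3 A window that detects planting

Assume Case I or II, and assume also that $\lambda_j>0$. Then the reversed network is in Case I for the index $n-j$, since $\tilde\lambda_{n-j+1}=-\lambda_j$. Let $\nu'$ be its stationary law on $(n-j)$-flats.

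A *window* is a list $\omega=(A_2,\dots,A_T)$ of invertible affine maps. Together with a pattern $s$ on its $T$ layers, it defines two maps of $\mathbb R^{n+1}$:
$$f_\omega=\phi A_T\phi\cdots A_2\phi,\qquad f_\omega^s=D_TA_TD_{T-1}\cdots A_2D_1.$$
Let $X$ and $X'$ be subspaces of dimensions $j+1$ and $n-j+1$. Call $(X,\omega,s,X')$ *regular* if $X\cap(f_\omega^s)^{-1}X'$ is a line $\mathbb Ry$ and $z_v^s(y)\ne0$ for all $nT$ neurons.

A regular quadruple determines a flip $\varepsilon_v=s_v\operatorname{sign}z_v^s(y)$ up to a global sign. Regularity is an open condition, and $\pm\varepsilon$ is locally constant. The windows $\omega^\varepsilon$ and $\omega^{-\varepsilon}$ differ only by negating all biases.

For fixed $\omega$ and $s$, regularity holds for $\nu\otimes\nu'$-almost every $(X,X')$. Indeed, the intersection is a point of $\mathbb R^n$ with a density in Case I, and a direction at infinity with a density in Case II. Moreover, every $z_v^s$ has nonzero gradient.

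**Lemma A.6.** *There are an integer $T$ and a set $\mathcal A$ of windows, invariant under negating all biases, with the following property. Let $X\sim\nu$, $X'\sim\nu'$, a uniform pattern $s$, and a window $\omega$ of i.i.d. copies of $A$ be independent. Then*
$$\mathbb P(\omega^\varepsilon\in\mathcal A)>\mathbb P(\omega\in\mathcal A).$$

*Proof.* *Step 1: reduction to a single window.* Let $N(X,\omega,X')$ be the number of rays from the origin in $X$ that $f_\omega$ maps into $X'$. Put
$$\bar N(\omega)=\mathbb E_{X,X'}N(X,\omega,X'),\qquad\mathcal A=\{\bar N>2\}.$$
Conjugation by $(z,h)\mapsto(z,-h)$ negates the biases. On subspaces, this reflection acts as $z\mapsto-z$, which preserves $\nu$ and $\nu'$. So $\mathcal A$ has the required invariance.

Almost surely, $N$ counts the patterns $s$ for which $y$ or $-y$ has sign vector $s$. For each fixed $s$, average this condition over all $2^{nT}$ flips, acting by
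$$(X,\omega,X')\mapsto(\varepsilon_1X,\omega^\varepsilon,\varepsilon_TX').$$
These maps preserve the law. By (1), exactly the two flips determined by the quadruple make the condition true. Hence
$$\mathbb P(\omega^\varepsilon\in\mathcal A)=\tfrac12\,\mathbb E\big[\bar N(\omega)\mathbf 1_{\mathcal A}(\omega)\big].$$
It therefore suffices to show that $\mathcal A$ has positive probability.

Near any given window, $N$ is locally constant for almost every $(X,X')$, and it is almost surely at most $2^{nT}$. So $\bar N$ is continuous. Since the law of $\omega$ has full support, it suffices to find one window with $\bar N>2$.

*Step 2: construction.* Put $\mu(z)=\max(0,z_1,z_2)$, where subscripts now denote coordinates. Define
$$
F(y)=y+g(y)e_n,\qquad g(z,h)=\begin{cases}|z_1+h|-|z_1-h|&\text{in Case I},\\ \mu(z)-\mu(-z)&\text{in Case II}.\end{cases}
$$
Note that $n\ge3$ in Case II.

Let $\mathcal G$ be the set of finite compositions of $\phi$ and invertible affine maps. It is a group, because $\phi^{-1}(z)=-\phi(-z)/\alpha$. We show that $F\in\mathcal G$.

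The map
$$\psi=\operatorname{diag}(-\alpha^{-1},1,\dots,1)\circ\phi^{-1}\circ\operatorname{diag}(-1,1,\dots,1)\circ\phi$$
multiplies $z_1$ by $\alpha^{-2}$ when $z_1>0$, and changes nothing else. For $Q(z)=z+z_1e_2$ we get
$$Q^{-1}\psi^{-1}Q\psi(z)=z+(\alpha^{-2}-1)(z_1)_+e_2.$$
By affine conjugation, $\mathcal G$ contains every shear $z\mapsto z+a(z_i+a'h)_+e_k$ with $i\ne k$.

In Case I we have $g=2(z_1+h)_+-2(z_1-h)_+-2h$, so $F\in\mathcal G$.

In Case II we have $\mu(z)=(z_1)_++(z_2-(z_1)_+)_+$. We can add $(z_1)_+$ to $z_n$, subtract $(z_1)_+$ from $z_2$, add the positive part of the result to $z_n$, and restore $z_2$. So $z\mapsto z+\mu(z)e_n$ belongs to $\mathcal G$. Composing it with its conjugate by $z\mapsto-z$ gives $F$.

Thus $F$ equals some $f_\omega$ up to invertible affine maps on both sides. Such maps preserve the null sets of $\nu$ and $\nu'$. It remains to show that the count $N$ for $F$ is at least $2$ almost surely, and at least $4$ with positive probability.

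*Step 3: counting intersections.* Almost surely $e_n\notin X'$ and $Y=X\cap(X'+\mathbb Re_n)$ is two-dimensional. Define the linear form $\ell$ on $Y$ by $y+\ell(y)e_n\in X'$. For $y\in X$, we have $F(y)\in X'$ exactly when $y\in Y$ and $g(y)=\ell(y)$. So $N$ is the number of zeros of $g-\ell$ on the unit circle of $Y$.

This circle contains two antipodal points with $h=0$. Since $g$ is odd on $\{h=0\}$, the function $g-\ell$ takes opposite values at these points. Hence $N\ge2$.

We now exhibit a pair $(X,X')$ with more zeros.

- *Case I.* Take $X=\{z_{j+1}=\dots=z_n=0\}$ and $X'=\{z_2=\dots=z_j=0,\ z_n=z_1\}$. Then $Y$ is the $(z_1,h)$-plane and $\ell=z_1$. At $h=1$ and $z_1=-3,-1,1,3$, the values of $g-\ell$ are $1,-1,1,-1$.
- *Case II.* Take $X=\operatorname{span}(e_1,\dots,e_{j+1})$ and $X'=\{z_3=\dots=z_{j+1}=0,\ z_n=\frac23(z_1+z_2)\}$. Then $Y$ is the $(z_1,z_2)$-plane. At $(1,0),(1,1),(0,1),(-1,0)$, the values of $g-\ell$ are $\frac13,-\frac13,\frac13,-\frac13$.

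For $j=1$, the list of vanishing coordinates of $X'$ is empty. In both cases the intersection defining $Y$ is transverse, so the four alternating signs persist for nearby $(X,X')$. Hence $N\ge4$ with positive probability. □

### A.4 Proofs of the theoretical results

**Proof of Theorem 3.3.** If $\lambda_j\le0$, then $\tilde\lambda_{n-j}=-\lambda_{j+1}>0$. Reversal also preserves the property of being exceptional. So we may assume that $\lambda_j>0$. Since $j$ is not exceptional, we are in Case I or II.

Take $T$ and $\mathcal A$ from Lemma A.6, and write
$$p=\mathbb P(\omega\in\mathcal A),\qquad p+6\eta=\mathbb P(\omega^\varepsilon\in\mathcal A),\qquad\eta>0.$$
Call a quadruple *$\delta$-stable* if it remains regular, with the same $\pm\varepsilon$, whenever its two subspaces move by at most $\delta$. Choose $\delta$ so that the random quadruple of Lemma A.6 is $\delta$-stable with probability at least $1-\eta$. Then choose $K\ge T$ so large that Lemma A.5 applies with $\delta$ and $\eta$, both to the network and to its reversal.

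Put $u_i=t_{n-j}+1+iK$. Let $m$ be the largest integer with $u_{m+1}+T\le t_{n-j+1}$. Then $m\ge\Delta_j(S)/K-4$, and we may assume $m\ge1$. Let $\omega_i$ be the window on the layers $u_i,\dots,u_i+T-1$.

Let $\mathcal E$ be the set of parameters for which more than $(p+\eta)m$ of $\omega_1,\dots,\omega_m$ lie in $\mathcal A$. By (3),
$$
\mathbb P(V_S\ge1)\le\mathbb P(\mathbf A\in\mathcal E)+\mathbb E\big[V_S\mathbf 1\{\mathbf A\notin\mathcal E\}\big]=\mathbb P(\mathbf A\in\mathcal E)+\mathbb P(\mathbf A^\varepsilon\notin\mathcal E),\tag{6}
$$
where $s$ and $\varepsilon$ are as in Lemma A.2. The windows are i.i.d., so the first term is at most $e^{-2\eta^2m}$ by Hoeffding's inequality.

For the second term, let $s_i$ be the restriction of $s$ to the $i$-th window, and consider the *true quadruple*
$$(U_{u_i},\ \omega_i,\ s_i,\ U'_{u_i+T-1}).$$
Its intersection contains $(z_{u_i}^s(x^s),1)$. So if it is regular, the flip it determines is the restriction of $\pm\varepsilon$ to the window.

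Define $X_i$ as in Lemma A.5, by transporting a fresh sample of $\nu$ from layer $u_{i-1}$ to layer $u_i$. Define $X_i'$ in the same way for the reversed network, by transporting a fresh sample of $\nu'$ from layer $u_{i+1}+T-1$ back to layer $u_i+T-1$.

The four entries of $(X_i,\omega_i,s_i,X_i')$ depend on disjoint sets of independent variables. By stationarity, this quadruple has exactly the law in Lemma A.6. Let $I_i$ be the indicator that it is $\delta$-stable and that its flipped window lies in $\mathcal A$. Then $\mathbb EI_i\ge p+5\eta$.

Since $K\ge T$, the variables $I_i$ with $i$ in a fixed residue class modulo $3$ are independent. By Hoeffding's inequality, $\sum_iI_i\ge(p+4\eta)m$ except with probability $Ce^{-cm}$.

By Lemma A.5, again except with probability $Ce^{-cm}$, the two true flats are within $\delta$ of $X_i$ and $X_i'$ for all but at most $2\eta m$ indices. If $i$ is such an index and $I_i=1$, then the $i$-th window of $\mathbf A^\varepsilon$ lies in $\mathcal A$. This happens for at least $(p+2\eta)m$ indices, so $\mathbf A^\varepsilon\in\mathcal E$. Both terms of (6) are therefore at most $Ce^{-cm}$. □

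**Proof of Theorem 3.5.** By enlarging $C$, we may assume that $L$ is large.

*Part 1:* There are at most $(nL)^n$ sets $S$. By Theorem 3.3, there is a constant $C_0$ such that, except with probability $C/L^2$, we have $V_S=0$ whenever some non-exceptional gap of $S$ exceeds $C_0\log L$.

The remaining sets number $O(a_L')$ if no index is exceptional, and $O(a_L'')$ in all cases. Each has $\mathbb EV_S=1$. Markov's inequality and (2) give both bounds.

*Part (2a):* For an interval $I$ of layers, let $R(I)$ be the number of nonempty regions defined by the neurons of $I$ alone. Since the earlier layers form a homeomorphism, $R(I)$ depends only on the maps inside $I$ and has the law of $R_{|I|}$. We claim that for adjacent intervals, almost surely,
$$
R(I\cup I')\ge R(I)+R(I')-1.\tag{7}
$$

Remove from $\mathbb R^n$ the points at which a neuron of $I$ and a neuron of $I'$ both vanish. By Lemma A.1, these points lie in finitely many flats of codimension two, so what remains is connected. It is the union of the open regions of $I$ and those of $I'$. Their bipartite intersection graph is therefore connected. This graph has $R(I)+R(I')$ nodes and $R(I\cup I')$ edges, which proves (7). The same proof works without biases.

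Take $q=\lfloor L/k\rfloor$ consecutive blocks of $k=\lfloor\log_2L/(4n)\rfloor$ layers. By (7), $R_L$ is at least a sum of $q$ independent copies of $R_k-1$. These lie in $[0,L^{1/4}]$, and by Lemma A.2 their mean is at least $\binom{nk}n\ge k^n$. Hoeffding's inequality gives
$$\mathbb P(R_L<qk^n/2)\le e^{-q/(2\sqrt L)},$$
which proves Part (2a).

Without biases, the corresponding mean is at least $\binom{nk-1}{n-1}\ge k^{n-1}$. So we also have
$$
\mathbb P\big(R_L^0<cL(\log L)^{n-2}\big)\le C/L^2.\tag{8}
$$

*Part (2b):* By reversal, we may assume that $\lambda_1<0$. Let $m=\lfloor L/2\rfloor$, and call the first $m$ layers the first half.

For $S$ in the first half, $U_{m+1}$ is the single point $z_{m+1}^s(x^s)$. By (3) and Lemma A.3 with $j=0$, the sum of $|z_{m+1}|^\theta$ over all vertices of the first half has expectation at most $CL^n$. So, except with probability $C/L^2$, all these vertices satisfy
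$$|z_{m+1}|<L^{(n+2)/\theta}.$$
Condition on $A_2,\dots,A_{m+1}$ such that this holds and such that the lower bound in (8) holds for $R_m^0$.

Select $\lceil cL(\log L)^{n-2}\rceil$ patterns of the first half whose regions without biases are nonempty. Fix one of them, $s$, and a vector $u$ in its region without biases. Every function $s_vz_v^s$ of the first half increases strictly in the direction $u$. So the region of $s$ with biases is also nonempty, and it contains the ray $x+\mathbb R_{\ge0}u$ for each of its points $x$. Choose $x$ near an extreme point of $P_s$, so that $|z_{m+1}(x)|<L^{(n+2)/\theta}$.

We show that this ray meets at least $cL$ regions of the full network, except with conditional probability $Ce^{-cL}$. A union bound over the selected patterns then finishes the proof, since their rays lie in different regions of the first half.

First we show that the orbit of $x$ is often bounded. Put $y_t=\phi(z_t(x))$. For $t>m$,
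$$|y_{t+1}|\le\gamma_t|y_t|+|b_{t+1}|,\qquad\gamma_t=\big|\phi(W_{t+1}y_t/|y_t|)\big|,$$
where $y_t/|y_t|$ means $e_1$ if $y_t=0$. By rotation invariance, the pairs $(\gamma_t,|b_{t+1}|)$ are i.i.d. The signs of $We_1$ are uniform and independent of its absolute values, so $\mathbb E\log\gamma_t=\lambda_1<0$.

Choose $\rho>1$ so large that
$$\zeta_t=\log\big(\gamma_t+(1+|b_{t+1}|)/\rho\big)$$
has negative mean, and put $Z_t=\log^+(|y_t|/\rho)$. Then $Z_{t+1}\le\max(0,Z_t+\zeta_t)$ and $\zeta_t\ge-\log\rho$. Hence
$$Z_{t+1}-Z_t\le\zeta_t+(\log\rho)\,\mathbf 1\{Z_{t+1}=0\}.$$
Sum this inequality, and use $Z_{m+1}=O(\log L)$ together with Chernoff's bound for $\sum\zeta_t$. Except with probability $Ce^{-cL}$, we find that $|y_t|\le\rho$ for at least $cL$ indices $t\in(m,L)$.

Next, let
$$y_t^\infty=\lim_{a\to\infty}\phi(z_t(x+au))/a.$$
This is the activation at the input $u$ of the network without biases, and it is nonzero. The first neuron of layer $t+1$ changes sign along the ray if the first coordinates of $W_{t+1}y_t+b_{t+1}$ and $W_{t+1}y_t^\infty$ have opposite signs.

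The conditional probability of this event is a function of $(y_t,y_t^\infty/|y_t^\infty|)$. It is positive because $A$ has full support, and lower semicontinuous by Fatou's lemma. So it is bounded below on $\{|y_t|\le\rho\}$. By Azuma's inequality, at least $cL$ neurons in layers beyond $m+1$ change sign along the ray, except with probability $Ce^{-cL}$.

The ray is independent of these layers, and their biases have conditional densities. So almost surely each of their neurons has finitely many zeros on the ray, and no two share a zero. Layer $m+1$ also has finitely many zeros on the ray if $x$ is chosen off its zero sets, which we may assume. The zeros therefore divide the ray into at least $cL$ intervals. By convexity, these intervals lie in distinct regions. □
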